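# DISTRIBUTION-FREE ESTIMATION OF FINITE-DIMENSIONAL LAWS FROM I.I.D. PATHS OF A SCALAR DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a time-homogeneous scalar stochastic differential equation, started at a fixed point and recorded continuously on $[0,T]$. The coefficients $b,\sigma$ are unknown Borel functions. We only assume that $b$, $\sigma$ and $1/\sigma$ are locally bounded on an open interval which the process never leaves. We prove that the joint law of the process at any $n$ given times in $(0,T/2]$ can be estimated in total variation with risk at most $C(\log N)^3\sqrt{n/N}$, where $C$ is a numerical constant. This rate is minimax up to the logarithm. Times closer to $T$ are allowed at a logarithmic cost. On regular grids, an adaptive estimator replaces $n$ by an effective dimension. No uniform rate exists if the paths are observed discretely, or if the drift may depend on time.

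*MSC2020 subject classifications.* 62G07, 62M05, 60J60.

*Key words and phrases.* Diffusion process, distribution-free bound, excursion theory, local time, minimax rate, total variation.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent copies of the solution of

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0, \tag{1.1}$$

each recorded continuously on $[0,T]$. Comte and Genon-Catalot (2020) developed nonparametric drift estimation for this design. They removed three restrictions that are customary in the statistics of diffusions: ergodicity, compactness of the estimation set and boundedness of the coefficients. Their bounds still require growth conditions and a stability condition, and their rates depend on the smoothness of $b$. Later work, such as Denis, Dion-Blanc and Martinez (2021) and Marie and Rosier (2023), also relies on regularity of the coefficients.

We ask what can be learned when all such conditions are dropped. A fitted equation is mostly used through the probabilities it assigns to a new trajectory. We therefore take as target the law $P_{\mathbf t}$ of $(X(t_1),\dots,X(t_n))$, and as loss the total variation distance, which controls all events at once.

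Let $\mathcal D$ be the class of all nonexplosive equations (1.1) for which $b,\sigma,1/\sigma$ are locally bounded on an open state interval. Our main result is that, for $N\ge2$ and $0<t_1<\dots<t_n\le T/2$,

$$c\min\Big\{1,\sqrt{\frac nN}\Big\}\le\inf_{\widehat P}\sup_{\mathcal D}\mathbb E\|\widehat P-P_{\mathbf t}\|_{\rm TV}\le C(\log N)^3\sqrt{\frac nN}, \tag{1.2}$$

with numerical constants $c,C>0$. Up to the logarithm, the whole class $\mathcal D$ behaves like a parametric model with one parameter per time point. Yet the marginals are essentially unrestricted. Every positive $C^1$ density with median $x_0$ is the density of $X(t)$ for some element of $\mathcal D$, and such densities cannot be estimated at a uniform rate from an ordinary sample (see Devroye (1983)).

The closest work concerns the transition density. Comte and Marie (2025) estimate it from i.i.d. paths by projection, for $C^1$ Lipschitz coefficients with $\sigma$ bounded above and away from zero. Their rates depend on the regularity of this density. Marie and Sacko (2025) study a kernel estimator. Parametric rates are classical for the invariant density of an ergodic process observed continuously (Castellana and Leadbetter (1986), Kutoyants (2004), van der Vaart and van Zanten (2005)). They are also known for Monte Carlo evaluation of a transition density when the coefficients are given (Milstein, Schoenmakers and Spokoiny (2004)). We know of no earlier result giving uniform consistency over $\mathcal D$, even for $n=1$.

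Uniformity is the main difficulty. The class contains processes that first wander among traps with arbitrarily many different time scales, and are then carried away almost deterministically. The final position reveals all these scales, so there is no single time window over which the paths can be averaged. We separate the scales by conditioning on the minimum of the path. Given this minimum, a typical path contains a crossing of an interval that takes up nearly all the available time. The duration of this crossing is a sum of independent exponential variables, and its law can be learned at a nearly parametric rate. Resampling the duration turns the position at a fixed time into an occupation measure. Occupation measures, in turn, can be estimated with universal constants. The use of a convolution structure to speed up density estimation goes back to Frees (1994).

Section 2 treats one transition. Section 3 proves a more general form of (1.2), gives the adaptive procedure and discusses the assumptions. Section 4 concludes. Proofs are in Section 5, and the known results that they use are stated in Section 6.

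## 2. Estimation of one transition

### 2.1. Assumptions

The point $x_0$ is fixed. The class $\mathcal D$ consists of the triples $(I,b,\sigma)$ that satisfy the following condition.

**(A)** The set $I\ni x_0$ is an open interval. The functions $b,\sigma$ are Borel, and $b,\sigma,1/\sigma$ are bounded on compact subsets of $I$. The solution of (1.1) never leaves $I$.

The solution is then unique in law and is a regular strong Markov process (Karatzas and Shreve (1991), Section 5.5). None of $I,b,\sigma$ is known to the statistician. The four examples simulated by Comte and Genon-Catalot (2020) satisfy (A) when started at a fixed interior point.

We write $\mathbb P_x$ for the law of the process started at $x$, $P_t(x,\cdot)$ for its transition kernel and $\tau_y$ for the hitting time of $y$. The semimartingale local time $L^y_u$ is a function of the path and its quadratic variation, so it is observable.

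For finite measures, $|Q|$ is the total mass and $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The function $h^2$ is positively homogeneous and subadditive in $(Q,Q')$. It does not increase under sub-Markov kernels and is at most $|Q|+|Q'|$. For probability measures,
$$\|Q-Q'\|_{\rm TV}:=\sup_A|Q(A)-Q'(A)|\le h(Q,Q').$$
Throughout, $C$ denotes a numerical constant.

### 2.2. Definition of the estimator

In this section the $N$ paths start at $x$ and are observed on $[0,3t]$. We first estimate the restriction $P^+$ of $P_t(x,\cdot)$ to $(x,\infty)$.

*Deleting a loop.* Fix $a<x$. Let $\rho_a$ be the first return to $x$ after $\tau_a$, and $\rho'_a$ the first return to $a$ after $\rho_a$. Let $\Lambda_a$ be the time between $\tau_a$ and the last visit to $a$ before $\rho_a$, with $\Lambda_a=\infty$ if $\rho_a=\infty$. Put

$$E_a=\{\Lambda_a\le t,\ \rho_a\le t+\Lambda_a<\rho_a',\ X(t+\Lambda_a)>x\},\qquad Y_a=\max_{[0,t+\Lambda_a]}X .$$

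On $E_a$, deleting the loop of duration $\Lambda_a$ leaves a path on $[0,t]$ with minimum $a$, maximum $Y_a$ and endpoint above $x$.

*Resampling a crossing.* Fix also $c>x$. The first crossing of $[a,c]$ ends at time $\tau_a\vee\tau_c$. It begins at the last earlier visit to the opposite endpoint. Denote its duration by $B$, and put

$$S=\tau_c\vee\rho_a,\qquad U=S-B-\Lambda_a,\qquad F_{ac}=\{S<\rho_a',\ \max(\Lambda_a,B,U)\le t\}.$$

For $f\ge0$ vanishing outside $[0,t]$, define a random measure on $(x,\infty)$ by

$$\Xi_{ac}[f](A)=\mathbf 1_{F_{ac}}\int_S^{\rho'_a}f(t+\Lambda_a+B-u)\,\mathbf 1_A(X(u))\,du. \tag{2.1}$$

It describes the position at time $t$ once the loop is deleted and $B$ is replaced by a draw from $f$. The events $E_a,F_{ac}$ and the measure (2.1) are determined by the path on $[0,3t]$.

Now split the sample into three groups of $M=\lfloor N/3\rfloor$ paths, and set $k=\lceil2\log_2M\rceil$. Consider the probability densities on $[0,t]$ that are piecewise polynomial of degree less than $k$, with at most $150k^2$ pieces. Let $\mathcal S$ be a countable $\mathbb L^1$-dense subset of them.

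1. In the first group, take the minima over $[0,t]$ of the paths with $X(t)>x$. Let $\widehat{\mathcal A}$ be their convex hull. For each $a$, let $\hat c(a)$ be the smallest value of $Y_a$ among the paths in $E_a$, with $\min\emptyset=\infty$.

2. In the second group, take the durations $B$ of the paths in $F_{a\hat c(a)}$. Let $\hat\pi_a$ be the $\rho$-estimator on $\mathcal S$ computed from them (Theorem 6.2). Let $\widehat Q_a$ be the average of $\Xi_{a\hat c(a)}[\hat\pi_a]$ over all $M$ paths. It is zero if $\hat c(a)=\infty$.

3. In the third group, let $\hat\gamma(a)$ be the average of $\frac12L^a_{(\tau_a+t)\wedge\rho_a}$ over the paths with $\tau_a\le t$. If there are fewer than three such paths, set $\hat\gamma(a)=\infty$.

Define

$$\check P^+=\int_{\widehat{\mathcal A}}\widehat Q_a\,\frac{da}{\hat\gamma(a)}. \tag{2.2}$$

The mirror construction gives a measure $\check P^-$ on $(-\infty,x)$. The estimator $\widehat P_t(x,\cdot)$ is $\check P^++\check P^-$ divided by its mass. If $M<2$, or if this mass is zero or infinite, we use $\delta_x$.

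### 2.3. Risk bound

**Theorem 2.1.** *Under (A), for all $x\in I$, $t>0$ and $N\ge0$, the estimator computed from $N$ independent $\mathbb P_x$-paths on $[0,3t]$ satisfies*

$$\mathbb E\,h^2\big(\widehat P_t(x,\cdot),P_t(x,\cdot)\big)\le C\,\frac{\log^5(N+2)}{N+1}.$$

One ingredient of the proof is of separate interest. Consider the averaged law $T^{-1}\int_0^TP_u(x_0,\cdot)\,du$, whose density $f_T$ weights the risk in Comte and Genon-Catalot (2020). By Lemma 5.2, the empirical occupation measure estimates it with squared Hellinger risk at most $C\log N/N$, uniformly over $\mathcal D$ and $T$.

## 3. Finite-dimensional laws

### 3.1. Minimax rate

Return to paths started at $x_0$ and observed on $[0,T]$. Let $0=t_0<t_1<\dots<t_n<T$. Add to this grid the points $T(1-(2/3)^i)$ smaller than $t_n$. Consecutive points $u<u'$ of the enlarged grid satisfy $u+3(u'-u)\le T$.

For each $z$, take the paths with $\tau_z\le u$, shift them by $\tau_z$, and estimate $P_{u'-u}(z,\cdot)$ from them as in Section 2. These kernels define a Markov chain started at $x_0$. Let $\widehat P_{\mathbf t}$ be its law at the original times.

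**Theorem 3.1.** *For $N\ge2$ and $0<t_1<\dots<t_n<T$,*

$$\sup_{\mathcal D}\mathbb E\,h^2(\widehat P_{\mathbf t},P_{\mathbf t})\le C\Big(n+\log\frac T{T-t_n}\Big)\frac{\log^6N}{N}.$$

**Theorem 3.2.** *There is a numerical constant $c>0$ such that, for $N\ge1$ and $0<t_1<\dots<t_n\le T$,*

$$\inf_{\widehat P}\sup_{\mathcal D}\mathbb E\|\widehat P-P_{\mathbf t}\|_{\rm TV}\ge c\min\{1,\sqrt{n/N}\}.$$

*The bound already holds for smooth Lipschitz drifts with values in $[1/2,3/2]$ and a known constant $\sigma$, chosen small enough in terms of $N$ and the grid.*

These two theorems give (1.2). Taking $n\ge N$ shows that the law of the entire path cannot be estimated in total variation uniformly over $\mathcal D$.

### 3.2. Adaptive procedure

The diffusions behind Theorem 3.2 enter new territory at every step. A process that returns to the same places should be easier to learn, and the estimator can exploit this without knowing it in advance.

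Take $t_j=j\Delta$, with $(2n+3)\Delta\le T$. For each path and each $z$, put
$$S_1=\tau_z,\qquad S_{i+1}=\inf\{u\ge S_i+3\Delta:X(u)=z\}.$$
List, path after path, the pieces on $[S_i,S_i+3\Delta]$ with $S_i\le2n\Delta$. Apply the estimator of Section 2 to the first $2^p$ pieces, with $p$ as large as possible, and use $\delta_z$ if the list is empty. Let $\widehat P^*_{\mathbf t}$ be the law of the resulting chain.

For an interval $J=[y_-,y_+]\subset I$ containing $x_0$, define the effective dimension

$$d_\Delta(J)=1-\log\mathbb E_{x_0}e^{-\tau_{y_-}/\Delta}-\log\mathbb E_{x_0}e^{-\tau_{y_+}/\Delta}.$$

**Theorem 3.3.** *Under (A), for $N\ge2$ and $(2n+3)\Delta\le T$,*

$$\mathbb E\,h^2(\widehat P^*_{\mathbf t},P_{\mathbf t})\le C\inf_J\Big\{\mathbb P_{x_0}(X\text{ leaves }J\text{ by time }n\Delta)+d_\Delta(J)\frac{\log^6(Nn)}N\Big\}.$$

Choosing $y_\pm$ with $\mathbb P_{x_0}(\tau_{y_\pm}\le n\Delta)=1/N$ gives $d_\Delta(J)\le1+2n+2\log N$. Thus the worst-case rate is kept, up to logarithms.

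The dimension is often much smaller. Suppose that $I=\mathbb R$ and that $|b|,|\sigma|,1/|\sigma|\le K_0$. For $\beta=2K_0^3+2K_0\Delta^{-1/2}$, the processes $\exp(\pm\beta X(u)-u/\Delta)$ are submartingales. Optional stopping gives $d_\Delta(J)\le1+\beta(y_+-y_-)$. This has two consequences.

- If $n\Delta$ is fixed, an interval of length $O(\sqrt{\log N})$ is left with probability at most $1/N$. The risk is $O(\sqrt n\log^7(Nn)/N)$.
- Suppose that $\Delta$ is fixed and that $yb(y)\le-|y|/K_0$ for large $|y|$. Itô's formula for $\cosh(\varepsilon X)$, with $\varepsilon$ small, shows that a length $O(\log(Nn))$ suffices. The risk for all $n$ steps together is $O(\log^7(Nn)/N)$.

In the second case the error per transition is governed by the total observation time. Theorem 3.2 shows that, in general, only $N$ counts.

### 3.3. A single fitted equation

One can also produce coefficients that serve for many grids simultaneously.

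**Corollary 3.1.** *Let $\mathcal D_0\subset\mathcal D$ be a given class containing the true equation. Let $N\ge2$ and $0<\delta<1/2$. There is an estimator $(\hat I,\hat b,\hat\sigma)\in\mathcal D_0$ whose finite-dimensional laws $\widetilde P_{\mathbf t}$ have the following property. With probability at least $1-\delta$, for all integers $q\ge n\ge1$ and all $n$-point grids $\mathbf t\subset\{jT/(2q):1\le j\le q\}$,*

$$h^2(\widetilde P_{\mathbf t},P_{\mathbf t})\le C\,\frac{n\log^6N\,\log(q/\delta)}N .$$

If $\mathcal D_0$ consists of the equations with given $I$ and $\sigma$, this is a drift estimator whose guarantee requires nothing of $b$ beyond (A).

### 3.4. About the assumptions

Neither continuous observation nor time homogeneity can be dropped.

**Proposition 3.1.** *Fix $t\in(0,T]$. In each of the following settings, the minimax total variation risk for the law of $X(t)$ is at least a positive numerical constant, for every $N$.*

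*(i) The class is $\mathcal D$, and the paths are observed at finitely many fixed times.*

*(ii) The paths are observed continuously, $\sigma=1$, and the drift may depend on time as well as on position.*

## 4. Concluding remarks

For i.i.d. paths, the one-dimensional Markov structure is enough to learn any fixed finite-dimensional law, at times before $T$, at a nearly parametric rate. Smoothness, growth conditions, uniform ellipticity and mixing are not needed, and no feature of the coefficients enters the constant.

Some questions remain open. We have not determined the exact power of the logarithm in (1.2). The upper bound does not cover $t_n=T$, nor diffusions that reach a boundary. Finally, the estimator is designed for the proof, and we make no claim about its computational cost.

## 5. Proofs

The notation $\lesssim$ hides numerical constants. We use the scale function $s$, the speed measure $m$, the local time $\ell^y$ and the other objects of Theorem 6.1. Since $h^2\le2$ for probability measures, we may assume that $M$ exceeds any given numerical constant when proving Theorem 2.1.

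### 5.1. Three general lemmas

**Lemma 5.1.** *Let $\zeta$ be a finite time independent of $X$, possibly constant, and let $g(y)=\mathbb P_z(\tau_y\le\zeta)$. Under $\mathbb P_z$, the probability that $X$ visits $\{g\le\varepsilon\}$ by time $\zeta$ is at most $2\varepsilon$. Consequently, for $M\ge2$,*
$$\mathbb E_z\min\Big\{1,\frac1{Mg(X(\zeta))}\Big\}\lesssim\frac{\log M}M.$$

*Proof.* The function $g$ is monotone on each side of $z$. Entering $\{y\ge z:g(y)\le\varepsilon\}$ by time $\zeta$ is therefore an increasing union of events $\{\tau_y\le\zeta\}$, each of probability at most $\varepsilon$. The same holds on the left of $z$. The expectation is then at most $\int_0^1\min\{1,2/(Mu)\}\,du$. ∎

**Lemma 5.2.** *Let $S$ be a stopping time, $z\in I$ and $H,w>0$. Let $(\beta_u)$ be progressively measurable, with*
$$0\le\beta_u\le(H/w)\,\mathbf 1\{S\le u\le S+w,\ X(S)=z\}.$$
*Let $\bar\Xi$ be the average of $M\ge2$ independent copies of $\Xi=\int\beta_u\delta_{X(u)}\,du$. Then*
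$$\mathbb E\,h^2(\bar\Xi,\mathbb E\Xi)\lesssim H\log M/M.$$

*Proof.* The measure $\Xi$ has density $\xi(y)=\int\beta_u\,d\ell^y_u$ with respect to $m$. By the strong Markov property, $\mathbb E\xi(y)\le(H/w)\mathbb E_z\ell^y_w$. Since $d\ell^y$ is carried by $\{X=y\}$, we also have

$$\mathbb E\xi(y)^2\le\frac{2H}w\,\mathbb E\int(\ell^y_{u+w}-\ell^y_u)\beta_u\,d\ell^y_u=\frac{2H}w\,\mathbb E_y\ell^y_w\ \mathbb E\xi(y).$$

Now $\mathbb E(\sqrt{\bar\xi}-\sqrt{\mathbb E\xi})^2$ is at most both $2\mathbb E\xi$ and $\operatorname{Var}\xi/(M\mathbb E\xi)$. Take $\lambda=1/w$, so that $\mathbb E_{z'}\ell^y_w\le eG_\lambda(z',y)$ for every $z'$. We obtain

$$\mathbb E\,h^2(\bar\Xi,\mathbb E\Xi)\le2eH\int\min\Big\{1,\frac1{M\,\mathbb E_ze^{-\lambda\tau_y}}\Big\}\lambda G_\lambda(z,y)\,m(dy).$$

The integral is the expectation in Lemma 5.1, for $\zeta$ exponential with rate $\lambda$. ∎

The next lemma is a localized form of known inequalities (Kabanov, Liptser and Shiryaev (1986), Jayram (2009)).

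**Lemma 5.3.** *Let $P,Q$ be the laws of two Markov chains $(\xi_j)_{j\le n}$ started at $x_0$, with kernels $P_j,Q_j$. Put $h_j(z)=h(P_j(z,\cdot),Q_j(z,\cdot))$. For every Borel set $J\ni x_0$,*

$$h^2(P,Q)\le10\sum_{j=1}^n\mathbb E_P\big[(h_j^2\mathbf 1_J)(\xi_{j-1})\big]+4P(\xi_j\notin J\text{ for some }j).$$

*Proof.* Let $r_j^2$ be the density, at $\xi_j$, of the absolutely continuous part of $Q_j(\xi_{j-1},\cdot)$ with respect to $P_j(\xi_{j-1},\cdot)$. Put $Z_j=r_1\cdots r_j$. Under $P$, the conditional mean of $r_j$ is $1-h_j^2(\xi_{j-1})/2$, and $h^2(P,Q)=2(1-\mathbb EZ_n)$.

Let $j^*$ be the first index with $Z_j>2$ or $\xi_j\notin J$. By telescoping,
$$\varepsilon:=1-\mathbb EZ_{j^*\wedge n}\le\sum_j\mathbb E\big[(h_j^2\mathbf 1_J)(\xi_{j-1})\big].$$
As $Z^2$ is a supermartingale, $\mathbb E(1-Z_{j^*\wedge n})^2\le2\varepsilon$. Since $z\le2(z-1)^2$ for $z\ge2$,
$$1-\mathbb EZ_n\le\varepsilon+\mathbb E[Z_{j^*};\,j^*\le n]\le5\varepsilon+2P(\xi_j\notin J\text{ for some }j).\qquad∎$$

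### 5.2. The law of a crossing time

Write $\pi,\mu,v$ for $\pi_{ac},\mu_{ac},v_{ac}$. Put $\Pi=\int_0^t\pi>0$ and $\pi^t=\pi\mathbf 1_{[0,t]}/\Pi$.

**Lemma 5.4.** *(i) If $B$ has density $\pi$, then $\mathbb E\exp(\pm(B-\mu)/(2v))\le e^{1/4}$.*

*(ii) If $K\ge4\log M$ and $t\le\mu+Kv$, there is $w>0$ such that $\pi^t\le8K/w$ and $\int_{-\infty}^{t-w}\pi^t\le1/M$.*

*(iii) We have $\inf_{f\in\mathcal S}h^2(\pi^t,f)\lesssim1/(M\Pi)$. The class $\mathcal S$ is VC-subgraph with index $\lesssim\log^3M$.*

*Proof.* (i) Apply $-u-\log(1-u)\le u^2$, valid for $|u|\le1/2$, to $u=\pm\theta_j/(2v)$, and sum over $j$.

(ii) The density $\pi$ is log-concave, as a limit of convolutions of exponential densities, so Lemma 6.1 applies. If $t\ge\mu$, then $\Pi\ge1/e$ and $\pi\le1/v$. Take $w=2Kv$ and use (i).

If $t<\mu$, take $w=\Pi\log M/\pi(t)$. Log-concavity of the distribution function gives the bound on the integral. For $u\le t$, unimodality gives $\pi(t)\ge\min\{\pi(u),\pi(\mu)\}\ge\pi(u)/8$, which is the bound on $\pi^t$.

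(iii) We combine a classical count of zeros (Hirschman and Widder (1955)) with piecewise polynomial approximation, in the spirit of Chan et al. (2014).

The densities of the partial sums $\sum_{j\le p}\theta_j\varepsilon_j$ converge to $\pi$ in $\mathbb L^1$. It is thus enough to approximate one such density $f$, with $p\ge k+2$. Rescale it to have variance one, so that $0\le f\le1$.

On $(0,\infty)$, $f$ and its derivatives are nonzero linear combinations of $p$ exponentials. Each has at most $p-1$ real zeros, counted with multiplicity. Since $f$ vanishes to order $p-1$ at $0$, the derivative $f^{(i)}$ has at most $i$ positive zeros for $i\le k+1$.

Keep the positive points within distance $2k$ of the mean. By the argument in (i), the discarded mass is at most $3e^{-k}$. The zeros of $f^{(k)}$ and $f^{(k+1)}$ cut the remaining set into at most $2k+2$ intervals, on each of which $|f^{(k)}|$ is monotone.

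Let $u$ be at distance at least $d$ from both ends of such an interval. Take the $k$th finite difference of $f$ at $u$, with step $d/k$, in the direction in which $|f^{(k)}|$ increases. This gives $|f^{(k)}(u)|(d/k)^k\le2^k$, hence
$$|f^{(k)}(u)|/k!\le(2e/d)^k.$$

Cut each interval at its midpoint, and cut each half at the distances $2^{-k}(1+1/(4e))^j$, $j\ge0$, from its outer end. Approximate $f$ by zero on the two outermost pieces. On every other piece, a Taylor polynomial of degree less than $k$ has error at most $2^{-k}$. Adding $2^{-k}$ makes it nonnegative. There are at most $(2k+2)(32k+4)+2\le150k^2$ pieces in all, and the $\mathbb L^1$ error is $\lesssim k2^{-k}\lesssim1/M$. Restricting to $[0,t]$ and normalizing multiplies this error by at most $2/\Pi$. The first claim follows, because $h^2$ is at most the $\mathbb L^1$ distance.

If the subgraphs of $\mathcal S$ shatter $V$ points, the difference of two members of $\mathcal S$ alternates strictly in sign at $V$ abscissae. Hence $V\le300k^3$. ∎

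### 5.3. Proof of Theorem 2.1

**Step 1. Decomposition at the minimum.** For $A\subset(x,\infty)$, define

$$Q_a(A)=\mathbb P_x(E_a,\ X(t+\Lambda_a)\in A),\qquad\gamma(a)=\tfrac12\mathbb E_aL^a_{t\wedge\tau_x},\qquad\kappa(da)=\frac{da}{\gamma(a)}=\frac{ds(a)}{\mathbb E_a\ell^a_{t\wedge\tau_x}}.$$

On $E_a$, the time $t+\Lambda_a$ falls in the first excursion from $a$ that reaches $x$, and the age of this excursion is then $t-\tau_a$. The strong Markov property at $\tau_a$ and the compensation formula give

$$Q_a(A)=\mathbb E_a\ell^a_{t\wedge\tau_x}\int_0^t\mathbb P_x(\tau_a\in du)\,\mathbf n_a(X(t-u)\in A).$$

By Theorem 6.1(iii) and (iv),

$$P^+=\int Q_a\,\kappa(da),\qquad\nu(da):=\mathbb P_x\Big(\min_{[0,t]}X\in da,\ X(t)>x\Big)=|Q_a|\,\kappa(da)\le\frac{ds(a)}{s(x)-s(a)}. \tag{5.1}$$

**Step 2. The range of the minimum.** Suppose first that $|\nu|>2M^{-2}$. Choose $a_-<a_+<x$ with $\nu((-\infty,a_-))=\nu((a_+,x))=M^{-2}$. The event $\Omega^+=\{\widehat{\mathcal A}\subset[a_-,a_+]\}$ has probability at least $1-2/M$. We claim that

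$$\kappa([a_-,a_+])\le9\log M,\qquad\frac{s(x)-s(a_-)}{s(x)-s(a_+)}\le M^9. \tag{5.2}$$

Take $\lambda=1/t$ and
$$R(a)=\mathbb E_xe^{-\lambda\rho_a}=\frac{\varphi(x)\psi(a)}{\varphi(a)\psi(x)}.$$
Cutting time into intervals of length $t$ shows that

$$\psi(a)\varphi(a)(1-R(a))=\mathbb E_a\int_0^{\tau_x}e^{-\lambda u}\,d\ell^a_u\le\sum_{j\ge0}e^{-j}\,\mathbb E_a\ell^a_{t\wedge\tau_x}\le2\,\mathbb E_a\ell^a_{t\wedge\tau_x}.$$

The Wronskian identity reads $d\log R=ds/(\psi\varphi)$. Therefore
$$\kappa(da)\le2\,d\log\frac{R}{1-R}.$$
By the choice of $a_\pm$,
$$R(a_-)\ge e^{-1}\mathbb P_x(\rho_{a_-}\le t)\ge e^{-1}M^{-2},\qquad1-R(a_+)\ge e^{-1}\mathbb P_x(\tau_{a_+}>t)\ge e^{-1}M^{-2}.$$
So $\kappa([a_-,a_+])\le4+8\log M$, which proves the first part of (5.2). The second follows from the first, because $\mathbb E_a\ell^a_{\tau_x}\le s(x)-s(a)$.

**Step 3. Resampling is unbiased.** Put $Q_{ac}(A)=\mathbb P_x(E_a,\ Y_a\ge c,\ X(t+\Lambda_a)\in A)$. We show that

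$$\mathbb E_x\,\Xi_{ac}[\pi^t_{ac}]=Q_{ac}. \tag{5.3}$$

Let $F^\circ=\{S<\rho'_a,\ \Lambda_a\le t,\ U\le t\}$, and let $\eta$ be the starting time of the first crossing of $[a,c]$. There are two cases.

- If $\tau_a<\tau_c<\infty$, then $S=\tau_c$. The condition $S<\rho_a'$ means that $X$ avoids $x$ on $[\tau_a,\eta]$. When it holds, $\Lambda_a=\eta-\tau_a$ and $U=\tau_a$.
- If $\tau_c<\tau_a<\infty$, then $S=\rho_a$. The condition means that $\rho_a<\infty$. When it holds, $U=\eta+(\rho_a-\tau_a-\Lambda_a)$.

In both cases $U\ge0$, and $F^\circ$, $U$ and $X(S+\cdot)$ are functions of the pieces of path before and after the crossing. Apply Theorem 6.1(iii) after time $\tau_a\wedge\tau_c$. Given $F^\circ$, the duration $B$ has density $\pi_{ac}$ and is independent of $(U,X(S+\cdot))$.

Note that $t+\Lambda_a=S+(t-U-B)$. Hence $E_a\cap\{Y_a\ge c\}$ is the part of $F^\circ$ on which $B\le t-U$ and the path $X(S+\cdot)$ avoids $a$ up to time $t-U-B$ and is then above $x$. Integrating out $B$ yields

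$$Q_{ac}(A)=\mathbb E_x\Big[\mathbf 1_{F^\circ}\int_S^{\rho_a'}\pi_{ac}(t-U-(u-S))\,\mathbf 1_A(X(u))\,du\Big].$$

The argument of $\pi_{ac}$ is the one in (2.1), and it is at most $t$. Since $F_{ac}=F^\circ\cap\{B\le t\}$, replacing $F^\circ$ by $F_{ac}$ multiplies the expectation by $\Pi$. This proves (5.3).

**Step 4. The risk of $\widehat Q_a$.** The following lemma is proved in Section 5.4. It says that, for most values of the minimum, the path reaches every level that it has ample time to reach.

**Lemma 5.5.** *Let $K=C_1\log^2M$, with $C_1$ a large enough numerical constant. There is a Borel set $\mathcal B\subset[a_-,a_+]$ with $\nu(\mathcal B)\le2/M$ such that, for $a\in[a_-,a_+]\setminus\mathcal B$ and $c\in I$ with $c>x$,*
$$\mu_{ac}+Kv_{ac}\le t\quad\Longrightarrow\quad\mathbb P_x(E_a,\ Y_a<c)\le M^{-2}.$$

Fix $a\in[a_-,a_+]$ and write $\hat c=\hat c(a)$. Let $\widetilde Q_a$ be defined like $\widehat Q_a$, with $\pi^t_{a\hat c}$ in place of $\hat\pi_a$. If $\hat c=\infty$, set $\widetilde Q_a=Q_{a\hat c}=0$. We bound three distances.

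*From $Q_a$ to $Q_{a\hat c}$.* We have $h^2(Q_{a\hat c},Q_a)\le|Q_a|-|Q_{a\hat c}|$. The mean of the right side is the probability that a new path lies in $E_a$ and has a smaller $Y_a$ than every path of the first group in $E_a$. By exchangeability, this is at most $1/(M+1)$.

*From $\widetilde Q_a$ to $\widehat Q_a$.* Condition on the first group. Let $M'$ be the number of paths of the second group in $F_{a\hat c}$, so that $\mathbb EM'\le M\Pi$. Given $M'$, their durations are i.i.d. with density $\pi^t_{a\hat c}$. For a fixed path, $f\mapsto\Xi_{a\hat c}[f]$ is given by a sub-Markov kernel. Hence
$$h^2(\widehat Q_a,\widetilde Q_a)\le\frac{M'}M\,h^2(\hat\pi_a,\pi^t_{a\hat c}).$$
By Theorem 6.2 and Lemma 5.4(iii), the mean is $\lesssim\log^4M/M$.

*From $Q_{a\hat c}$ to $\widetilde Q_a$.* By (5.3), the conditional mean of $h^2(\widetilde Q_a,Q_{a\hat c})$ given the first group is always at most $2|Q_a|$.

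Now let $a\notin\mathcal B$. The map $c\mapsto\mu_{ac}+Kv_{ac}$ is continuous and increasing. Let $c^*$ be the supremum of the levels $c>x$ at which it is at most $t$, with $c^*=x$ if there are none. Lemma 5.5 gives $\mathbb P(\hat c<c^*)\le1/M$.

If $c^*\le\hat c<\infty$, then $t\le\mu_{a\hat c}+Kv_{a\hat c}$. Take $w$ from Lemma 5.4(ii), and write $\pi^t_{a\hat c}=f_1+f_2$, where $f_1$ is the restriction to $(t-w,t]$. The mean mass of $\Xi_{a\hat c}[f_2]$ is at most $1/M$. The weight defining $\Xi_{a\hat c}[f_1]$ is at most $8K/w$ and vanishes outside $[S,S+w]$. It is progressively measurable, since $F_{a\hat c}$, $\Lambda_a$ and $B$ are known at time $S$. Apply Lemma 5.2 to the two parts $X(S)=x$ and $X(S)=\hat c$. The conditional mean of $h^2(\widetilde Q_a,Q_{a\hat c})$ is then $\lesssim K\log M/M$.

The three bounds together give

$$\mathbb E\,h^2(\widehat Q_a,Q_a)\lesssim\frac{\log^4M}M+|Q_a|\mathbf 1_{\mathcal B}(a). \tag{5.4}$$

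**Step 5. The weights.** Let $M''$ be the number of paths of the third group with $\tau_a\le t$. Given $M''\ge3$, the variable $\hat\gamma=\hat\gamma(a)$ is an average of $M''$ independent copies of $Z=\frac12L^a_{t\wedge\tau_x}$ under $\mathbb P_a$. Its mean is $\gamma=\gamma(a)$.

The strong Markov property at an inverse local time gives
$$\mathbb P(Z>z+z')\le\mathbb P(Z>z)\,\mathbb P(Z>z').$$
It follows that $\mathbb P(Z>2j\gamma)\le2^{-j}$, so $\mathbb EZ^4\lesssim\gamma^4$. It also follows that $\gamma\le z\sum_{j\ge0}\mathbb P(Z>z)^j$, that is, $\mathbb P(Z\le z)\le z/\gamma$. Thus $Z/\gamma$ stochastically dominates a uniform variable on $[0,1]$.

Put $r=\hat\gamma/\gamma$. Given $M''\ge3$, the inequality between arithmetic and geometric means yields $\mathbb Er^{-2}\le(1-2/M'')^{-M''}\le27$. By the Cauchy–Schwarz inequality,
$$\mathbb E(r^{-1/2}-1)^2\le\mathbb E[(1-r)^2/r]\lesssim1/M''.$$

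The variable $M''$ is binomial, with success probability $\mathbb P_x(\tau_a\le t)\ge|Q_a|$. Hence $|Q_a|\,\mathbb E(M''+1)^{-1}\le1/M$. Since $r^{-1}=0$ when $M''<3$, we get, unconditionally, $\mathbb Er^{-1}\lesssim1$ and $|Q_a|\,\mathbb E(r^{-1/2}-1)^2\lesssim1/M$.

Finally,
$$h^2(r^{-1}\widehat Q_a,Q_a)\le2r^{-1}h^2(\widehat Q_a,Q_a)+2|Q_a|(r^{-1/2}-1)^2,$$
and $r$ is independent of $\widehat Q_a$. So (5.4) also holds with $(\gamma/\hat\gamma)\widehat Q_a$ in place of $\widehat Q_a$.

**Step 6. Conclusion.** On $\Omega^+$, formulas (2.2) and (5.1) give

$$h^2(\check P^+,P^+)\le\int_{a_-}^{a_+}h^2\Big(\frac{\gamma(a)}{\hat\gamma(a)}\widehat Q_a,\,Q_a\Big)\kappa(da)+\nu(\widehat{\mathcal A}^{\,c}).$$

By exchangeability, the last term has mean at most $2/(M+1)$. Step 5, the bound (5.2) and $\nu(\mathcal B)\le2/M$ therefore give
$$\mathbb E[h^2(\check P^+,P^+);\,\Omega^+]\lesssim\log^5M/M.$$
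If $|\nu|\le2M^{-2}$, the same bound holds with $\Omega^+=\{\widehat{\mathcal A}=\emptyset\}$, an event of probability at least $1-2/M$.

The mirror argument applies to $\check P^-$ on an event $\Omega^-$, and $P_t(x,\{x\})=0$. Normalizing a measure at most doubles its Hellinger distance to a probability measure. Outside $\Omega^+\cap\Omega^-$ the loss is at most $2$. This proves the theorem. ∎

### 5.4. Proof of Lemma 5.5

Replacing $X$ by $s(X)$ changes neither hitting times nor crossing times, so we may take $s(y)=y$. For $y,a<x$, put

$$\Gamma(y)=\int_y^x(x-z)\,m(dz),\qquad\Psi(a)=\int_a^x\Gamma(y)\,dy=(x-a)\mu_{ax},$$

and define

$$\mathcal B=\Big\{a\in[a_-,a_+]:\ \Psi(a)>40\log M\,\sup_{a<y<x}(y-a)\Gamma(y)\Big\}.$$

*The set $\mathcal B$ is small.* The function $\Psi$ is continuous and decreases strictly to $\Psi(x)=0$. Define $y_j$ by $\Psi(y_j)=2^{-j}\Psi(a_-)$. For $a\in\mathcal B\cap[y_j,y_{j+1})$,

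$$\frac{\Psi(a)}4\le\Psi(y_{j+1})-\Psi(y_{j+2})=\int_{y_{j+1}}^{y_{j+2}}\Gamma(y)\,dy\le\frac{\Psi(a)}{40\log M}\log\frac{y_{j+2}-a}{y_{j+1}-a}.$$

Hence $y_{j+1}-a\le M^{-10}(y_{j+2}-y_j)$. Summing over $j$, the Lebesgue measure of $\mathcal B$ is at most $2M^{-10}(x-a_-)$. By (5.1) and (5.2), $\nu(\mathcal B)\le2/M$.

Now fix $a\in[a_-,a_+]\setminus\mathcal B$ and $c$ as in the lemma. Write $v=v_{ac}$ and $c'=x+M^{-2}(x-a)$. The event $E_a\cap\{Y_a<c\}$ implies $\tau_a<\tau_c$. If $c\le c'$, this has probability at most $M^{-2}$. So assume that $c>c'$.

*The crossing of $[a,x]$ is short.* Let $a<y<x$. Take the continuous function $f$ that equals $\sqrt{c'-z}$ for $z\in[y,x]$, vanishes at $a$ and on $[c',c]$, and is affine on $[a,y]$ and $[x,c']$. By (6.1) and $\theta_1\le v$,

$$\Gamma(y)\le\int f^2\,dm\le v\Big(\frac{c'-y}{y-a}+\frac14\log\frac{c'-y}{c'-x}+1\Big)\lesssim v\log M\,\frac{x-a}{y-a}.$$

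Since $a\notin\mathcal B$, it follows that

$$\mu_{ax}\lesssim v\log^2M. \tag{5.5}$$

*The descent to $a$ is short.* Let $D$ have the law of $\tau_a$ under $\mathbb P_x(\cdot\mid\tau_a<\tau_c)$. Split a downward crossing of $[a,c]$ at its first passage at $x$. This shows that $\pi_{ac}$ is the convolution of $\pi_{xc}$ with the law of $D$. Therefore $\mathbb ED=\mu_{ac}-\mu_{xc}$. By Lemma 5.4(i) and Jensen's inequality,
$$\mathbb E\exp((D-\mathbb ED)/(2v))\le e^{1/4}.$$

The function $G^{ac}(y,y)-G^{ac}(x,y)^2/G^{ac}(x,x)$ equals $G^{ax}(y,y)$ for $y<x$ and $G^{xc}(y,y)$ for $y>x$. Integrate it, and apply (6.1) to $G^{ac}(x,\cdot)$, whose Dirichlet integral is $G^{ac}(x,x)$. We find

$$\mu_{ac}-\mu_{xc}-\mu_{ax}=\frac{\int G^{ac}(x,y)^2\,m(dy)}{G^{ac}(x,x)}\le v.$$

With (5.5), this gives $\mathbb ED\le Kv/4$ for $C_1$ large enough.

*Conclusion.* Let $B_0=\rho_a-\tau_a-\Lambda_a$, and let $V$ be the time needed to leave $(a,c)$ after $\rho_a$. On $E_a\cap\{Y_a<c\}$ we have $\tau_a<\tau_c$, $\rho_a<\infty$ and
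$$\tau_a+B_0+V>t.$$
Condition on the first two events and on the side of the exit. Then $\tau_a,B_0,V$ are independent, $\tau_a$ has the law of $D$, and $B_0$ has density $\pi_{ax}$.

If the exit is at $c$, then $B_0+V$ has density $\pi_{ac}$, as one sees by splitting an upward crossing at $x$. In particular, $\pi_{ax}$ is stochastically smaller than $\pi_{ac}$. If the exit is at $a$, then $V$ has the law of $D$.

In both cases the sum is stochastically smaller than $D+D'+B$, where the terms are independent, $D'$ is a copy of $D$, and $B$ has density $\pi_{ac}$. The mean of this sum is at most $\mu_{ac}+Kv/2\le t-Kv/2$. By the exponential Markov inequality, the probability is at most $e^{3/4-K/4}\le M^{-2}$. ∎

### 5.5. Proof of Theorem 3.1

Let $u<u'$ be consecutive points of the enlarged grid. The number of paths used at $z$ is binomial with parameters $N$ and $g(z)=\mathbb P_{x_0}(\tau_z\le u)$. Given this number, the shifted paths are i.i.d. with law $\mathbb P_z$. Theorem 2.1 bounds the risk of the kernel at $z$ by
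$$C\log^5N\,\min\{1,1/(Ng(z))\}.$$
By Lemma 5.1, its integral against the law of $X(u)$ is $\lesssim\log^6N/N$.

The enlarged grid has at most $n+3\log(T/(T-t_n))$ steps. Apply Lemma 5.3 with $J=\mathbb R$ for fixed data, and take expectations. Passing to the original grid does not increase $h$. ∎

### 5.6. Proof of Theorem 3.2

Take $x_0=0$. Choose smooth functions $g_j$ with compact support in $(t_{j-1},t_j)$, such that $\int g_j^2=1$ and $\int g_j=\frac12\sqrt{t_j-t_{j-1}}$. Let $\beta=c_1/\sqrt{N\vee n}$, with $c_1\le1$. For $\omega\in\{0,1\}^n$, consider

$$\sigma=\varepsilon,\qquad b_\omega=1+\varepsilon\beta\sum_j\omega_jg_j .$$

As $\varepsilon\to0$, we have $X(u)\to u$ and
$$\frac{X(u)-u}\varepsilon\to W(u)+\beta\sum_j\omega_j\int_0^ug_j,$$
uniformly on $[0,T]$. The standardized increments on the grid thus converge in law to $\mathcal N(\beta\omega/2,\mathrm{Id}_n)$.

Total variation is lower semicontinuous under weak convergence. For small $\varepsilon$, two vectors $\omega$ at Hamming distance at least $n/8$ therefore give laws $P_{\mathbf t}$ at distance $\gtrsim\beta\sqrt n$.

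By Girsanov's theorem, the Kullback–Leibler divergence of the sample under $\omega$ from the sample under $0$ is

$$\frac{N\beta^2}2\,\mathbb E\int_0^T\Big(\sum_j\omega_jg_j(X(u))\Big)^2du.$$

Its limit is at most $c_1^2n/2$. Take $c_1$ small. For $n\ge8$, the Varshamov–Gilbert bound and Fano's method conclude (Tsybakov (2009), Lemma 2.9 and Theorem 2.5). For $n<8$, use the two hypotheses $\omega=0$ and $\omega=(1,\dots,1)$, with Pinsker's inequality. ∎

### 5.7. Proof of Theorem 3.3

Put $g(z)=\mathbb P_{x_0}(\tau_z\le n\Delta)$ and $\varepsilon=32\log(Nn)/N$. We may assume that $\varepsilon<1$. Let $J'=J\cap\{g>\varepsilon\}$. By Lemma 5.1, the probability of leaving $J'$ by time $n\Delta$ exceeds that of leaving $J$ by at most $2\varepsilon$.

*The risk at one point.* Fix $z\in J'$. Let $R\le n$ be the number of pieces supplied by one path, and let $\varrho(z)=\mathbb ER$. The renewal function $f(u)=\mathbb E_z\#\{i:S_i\le u\}$ is subadditive. By the strong Markov property,
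$$\mathbb ER^2\le2\varrho f(2n\Delta)\le4\varrho f(n\Delta),\qquad\varrho\ge g(z)f(n\Delta).$$
We use the lower tail bound for sums of independent nonnegative variables. The total number of pieces is less than $N\varrho/2$ with probability at most
$$\exp\Big(-\frac{N\varrho^2}{8\,\mathbb ER^2}\Big)\le e^{-Ng(z)/32}\le\frac1{Nn}.$$

Extend the list of pieces by independent $\mathbb P_z$-paths. By the strong Markov property, the resulting sequence is i.i.d. Outside the event just considered, the sample size used is a power of two between $N\varrho/4$ and $Nn$. Sum the bound of Theorem 2.1 over these deterministic sizes. The risk of the kernel at $z$ is

$$\lesssim\log^5(Nn)\min\Big\{1,\frac1{N\varrho(z)}\Big\}+\frac1{Nn}. \tag{5.6}$$

*Summation.* Divide $I\cap[x_0,\infty)$ into cells $[y_i,y_{i+1})$, where $y_0=x_0$ and $\mathbb E_{y_i}e^{-\tau_{y_{i+1}}/\Delta}=1/2$. Do the same on the left of $x_0$. The number of cells meeting $J$ is $\lesssim d_\Delta(J)$.

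For $z\in[y_i,y_{i+1})$, put
$$F(z)=\sum_{j=0}^{n-1}\mathbb P_{x_0}(y_i\le X(j\Delta)\le z).$$
From any point of $[y_i,z]$, the process hits $z$ within time $\Delta$ with probability at least $1/2-1/e>1/8$. Every visit to $z$ up to time $n\Delta$ lies in one of the pieces, and each piece meets at most five intervals $[j\Delta,(j+1)\Delta]$. Therefore $\varrho(z)\ge F(z)/40$, and

$$\int_{[y_i,y_{i+1})}\min\Big\{1,\frac1{N\varrho}\Big\}\,dF\le\int_0^n\min\Big\{1,\frac{40}{Nu}\Big\}\,du\lesssim\frac{\log(Nn)}N.$$

The cells on the left are treated in the same way. Sum (5.6) over the steps and the cells, and apply Lemma 5.3 with $J'$. ∎

### 5.8. Proof of Corollary 3.1

Put $k_q=\lceil8\log(2q^4/\delta)\rceil$. The claim is trivial when $k_q>N/2$, so only finitely many $q$ matter. For each of them, split the sample into $k_q$ blocks of size $\lfloor N/k_q\rfloor$. On each block, use Theorem 3.1 to estimate the law of $(X(u),X(u'))$, for each of the at most $q^2$ pairs $u<u'$ in $\{jT/(2q):0\le j\le q\}$.

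By Markov's inequality, each estimate is within Hellinger distance $\varepsilon_q=C(k_q\log^6N/N)^{1/2}$ of its target with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the blocks have this property, for every $q$ and every pair, except with probability $\sum_qq^2e^{-k_q/8}\le\delta$.

Take a countable subset of $\mathcal D_0$ that is dense for these finitely many Hellinger pseudodistances. Choose its first element whose pair laws are each within $2\varepsilon_q$ of a strict majority of the block estimates, or an arbitrary element if there is none. On the event above such an element exists. Since two strict majorities intersect, its pair laws are within $3\varepsilon_q$ of the true ones.

For laws $Q,Q'$ and kernels $\mathsf K,\mathsf K'$, the triangle inequality gives
$$h(Q\otimes\mathsf K,Q\otimes\mathsf K')\le2h(Q\otimes\mathsf K,Q'\otimes\mathsf K').$$
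Each term of the sum in Lemma 5.3 is therefore at most $36\varepsilon_q^2$. ∎

### 5.9. Proof of Proposition 3.1

We use the randomization argument of Devroye (1983). Take $x_0=0$. Let $\chi\ne0$ be smooth, with compact support in $(0,1)$ and $|\chi'|\le1/2$. Attach independent fair signs $\omega_j$ to the cells $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$.

For (i), let $X=\Phi_\omega(W)$, where $\Phi_\omega(y)=y+\eta\omega_j\chi(y/\eta-j)$ on cell $j$. This smooth diffeomorphism preserves each cell, and Itô's formula shows that $X$ belongs to $\mathcal D$.

For (ii), let $\phi$ be the density of $W(t)$. On cell $j$, put
$$f_\omega(y)=\phi(y)+\omega_j\chi'(y/\eta-j)\inf_{\text{cell }j}\phi.$$
Reweight Wiener measure by $(f_\omega/\phi)(W(t))$. By Doob's transform, this is the law of a diffusion with $\sigma=1$ and a time-dependent drift.

In both cases, the law of $X(t)$ on cell $j$ depends only on $\omega_j$. As $\eta\to0$, the $\mathbb L^1$ distances between the two alternatives, summed over all cells, tend to a positive constant depending only on $\chi$. The likelihood involves the signs of a number of cells that is bounded independently of $\eta$, and the total mass of these cells tends to zero. Given the data, all other signs remain fair. The Bayes risk is thus bounded below by a positive numerical constant for small $\eta$. ∎

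## 6. Theoretical tools

Under (A), define $s'(y)=\exp(-2\int_{x_0}^yb/\sigma^2)$, $m(dy)=2\,dy/(\sigma^2(y)s'(y))$ and $\ell^y=s'(y)L^y/2$. Let $\mathbf n_a$ be the Itô measure of excursions from $a$, normalized by $\ell^a$.

**Theorem 6.1.** *(i) The kernels $P_t(x,\cdot)$ have densities with respect to $m$, and $\ell$ is the occupation density with respect to $m$. For $\lambda>0$, there are positive functions $\psi$ increasing and $\varphi$ decreasing, with $\varphi\,d\psi/ds-\psi\,d\varphi/ds=1$, such that*
$$G_\lambda(y,z):=\mathbb E_y\int_0^\infty e^{-\lambda u}\,d\ell^z_u=\psi(y\wedge z)\varphi(y\vee z),\qquad\mathbb E_ye^{-\lambda\tau_z}=\frac{G_\lambda(y,z)}{G_\lambda(z,z)}.$$

*(ii) For $a<c$ in $I$, the Green function of the process killed outside $(a,c)$ is*
$$G^{ac}(y,z)=\frac{(s(y\wedge z)-s(a))(s(c)-s(y\vee z))}{s(c)-s(a)}.$$
*Its eigenvalues $\theta_1>\theta_2>\dots>0$ on $\mathbb L^2((a,c),m)$ satisfy*
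$$\mu_{ac}:=\sum_j\theta_j=\int G^{ac}(y,y)\,m(dy),\qquad v_{ac}^2:=\sum_j\theta_j^2=\iint(G^{ac})^2\,dm\,dm.$$
*For absolutely continuous $f$ vanishing at $a$ and $c$,*
$$\int_a^cf^2\,dm\le\theta_1\int_a^c(df/ds)^2\,ds. \tag{6.1}$$

*(iii) We have $\mathbf n_a(\tau_c<\infty)=1/(s(c)-s(a))$. Under $\mathbb P_a(\cdot\mid\tau_c<\infty)$, cut the path at $\tau_c$ and at the last earlier visit to $a$. The three pieces are independent. The middle one is distributed as an excursion under $\mathbf n_a(\cdot\mid\tau_c<\infty)$, stopped at $\tau_c$. Its duration has the density $\pi_{ac}$ of $\sum_j\theta_j\varepsilon_j$, where the $\varepsilon_j$ are independent standard exponential variables. The same holds for a crossing from $c$ to $a$, with the same density.*

*(iv) For $a<x$ and Borel $A\subset(x,\infty)$,*
$$\mathbb P_x\Big(\min_{[0,t]}X\in da,\ X(t)\in A\Big)=ds(a)\int_0^t\mathbb P_x(\tau_a\in du)\,\mathbf n_a(X(t-u)\in A).$$

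Parts (i) and (ii) are standard diffusion and Sturm–Liouville theory; see Itô and McKean (1965). For (iii), see Williams (1974), Kent (1980) and Pitman and Yor (2003). The form of $\pi_{ac}$ comes from $\mathbf n_a(e^{-\lambda\tau_c})=1/f_\lambda(c)$, where $f_\lambda$ solves $\frac d{dm}\frac d{ds}f=\lambda f$ with $f(a)=0$ and $\frac{df}{ds}(a)=1$, together with the product formula $f_\lambda(c)=(s(c)-s(a))\prod_j(1+\lambda\theta_j)$. For (iv), see Csáki, Földes and Salminen (1987), or Fitzsimmons (2013), Theorem 2.11 and Proposition 5.6.

**Theorem 6.2** (Baraud, Birgé and Sart (2017), Baraud and Birgé (2018)). *Let $\mathcal S$ be a countable VC-subgraph class of densities, with index at most $V$. A $\rho$-estimator $\hat f$ on $\mathcal S$, computed from $p\ge1$ i.i.d. observations with an arbitrary density $f$, satisfies*
$$\mathbb E\,h^2(\hat f,f)\le C\Big(\inf_{g\in\mathcal S}h^2(g,f)+\frac{V(1+\log p)}p\Big).$$

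We take the first near-minimizer of the $\rho$-criterion in a fixed enumeration of $\mathcal S$. The estimators of Sections 2 and 3 are then jointly measurable in the data and the levels.

**Lemma 6.1** (Lovász and Vempala (2007), Lemmas 5.4 and 5.5). *A log-concave density $\pi$ on $\mathbb R$ with mean $\mu$ and variance $v^2$ satisfies $\pi\le1/v$, $\pi(\mu)\ge1/(8v)$ and $\int_{-\infty}^\mu\pi\ge1/e$.*
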